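\documentclass{article}
\usepackage{a4wide,amsmath,amsfonts,dsfont,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathds{1}}
\newcommand{\oP}{o_{\mathbb P}}
\newcommand{\OP}{O_{\mathbb P}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\tqed}{\hfill$\blacksquare$\par\bigskip}
\numberwithin{equation}{section}

\begin{document}
\title{Sharp rounding thresholds for the minimum covariance determinant
estimators at smooth elliptical densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The asymptotic expansion of Cator and Lopuha\"a~\cite{CL10} for the minimum
covariance determinant (MCD) estimators involves a density on the surface of an
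ellipsoid. Rounded data have no density, and we determine how much rounding the
expansion tolerates. We consider $n$ observations from a smooth, positive,
strictly unimodal elliptical density on $\R^k$, $k\geq2$, rounded to a grid of
mesh $\delta_n\to0$. Unless $\delta_n=o(n^{-1/(2k)})$, the joint expansion for
location and scatter fails at every parameter value and for every centering.
This bound is sharp: if $\delta_n=o(n^{-1/(2k)})$, the expansion holds after
recentering for most parameter values, in the sense of Lebesgue measure. We also
find the thresholds, for most parameter values, when no recentering is allowed.
The standard spherical distribution is exceptional. Its threshold is $n^{-1/4}$
for all $k\geq5$, and for $k=2$ finding its critical exponent without recentering
is equivalent to the Gauss circle problem.
\end{abstract}

\section{Introduction}
\label{sec:intro}
The MCD estimators~\cite{R85} are the mean and covariance matrix of the
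subsample, of prescribed size, whose covariance determinant is smallest. At
elliptically contoured densities, Butler, Davies and Jhun~\cite{BDJ} proved
asymptotic normality of the location estimator, and Croux and
Haesbroeck~\cite{CH} computed the influence function for the scatter part. Cator
and Lopuha\"a~\cite{CL10,CL12} obtained the expansion
\begin{equation}
\label{eq:CL}
\sqrt n(\wh\theta_n-\theta_0)
=-\Lambda'(\theta_0)^{-1}\frac1{\sqrt n}\sum_{i=1}^n\Psi(X_i,\theta_0)+\oP(1),
\end{equation}
in which $\wh\theta_n$ collects the estimators of location, scatter and radius.
Their formula for $\Lambda'(\theta_0)$ contains integrals of the density over
the boundary of the MCD ellipsoid. These account for the observations that enter
or leave the subsample when the ellipsoid moves over a distance of order
$n^{-1/2}$.

Data are recorded to finite precision, so it is natural to ask how far
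\eqref{eq:CL} extends to observations on a grid of mesh $\delta_n$. A sample
quantile of such data is itself a grid point, and cannot be asymptotically normal
at rate $\sqrt n$ unless $\delta_n=o(n^{-1/2})$. One might expect the same
restriction for the MCD. However, a curved surface can pass close to many grid
points, and much coarser grids turn out to be possible.

For smooth, positive, strictly unimodal elliptical densities in dimension
$k\geq2$, our main result is that the limit is reached when the number of grid
points per unit volume is of order $\sqrt n$. If $\sqrt n\,\delta_n^k\not\to0$,
then the joint expansion for location and scatter is false at every parameter
value, and no bias correction can restore it. If $\sqrt n\,\delta_n^k\to0$, then
for most parameter values rounding merely adds a deterministic shift to the
estimators, up to $\oP(n^{-1/2})$. Here ``most'' allows an exceptional set,
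depending on $n$, whose Lebesgue measure in a given compact set tends to zero.
The table lists the necessary and sufficient conditions that we obtain.
\begin{center}
\begin{tabular}{llll}
\hline
parameters & estimators & centering & condition\\
\hline
most & all & free & $\delta_n=o(n^{-1/(2k)})$\\
most & location & as in \eqref{eq:CL} & $\delta_n=o(n^{-1/(k+1)})$\\
most & all & as in \eqref{eq:CL} & $\delta_n=o(n^{-1/\min(k+1,4)})$\\
$(\mu,\Sigma)=(0,I)$, $k\geq5$ & all & either & $\delta_n=o(n^{-1/4})$\\
\hline
\end{tabular}
\end{center}
The last line shows that exceptional parameter values do occur, and that the
standard normal distribution provides one. At the standard normal distribution
in the plane, \eqref{eq:CL} holds for all $p>1/3$ and all $\delta_n=O(n^{-p})$ if
and only if Hardy's conjecture on the circle problem is true.

Grids that shrink with the sample size have been studied in other models, such as
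diffusions~\cite{Ros} and current status data~\cite{TBK}; see also~\cite{Jan} for
exact versions of Sheppard's correction. We know of no earlier result of this
kind for the MCD. The general expansion in~\cite{CL12} concerns a fixed
distribution without mass on the boundary of the ellipsoid, and does not apply.
From lattice point theory we borrow Kendall's method~\cite{Ken} of averaging over
the center, which has been applied to thin annuli in~\cite{CLM,CGG}. Such
averages describe a typical ellipsoid, whereas the MCD ellipsoid is selected by a
minimization that depends on the grid. The main step in the positive result is
to show that this selection rarely produces an atypical ellipsoid. The lower
bound comes from exchanging points between the optimal subsamples of two coupled
samples.

Section~\ref{sec:def} introduces the model and recalls what is needed
from~\cite{CL10}. Section~\ref{sec:main} contains the lower bound and the results
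for most parameter values. Section~\ref{sec:sph} treats the standard spherical
case. The proofs are collected in an appendix.

\section{Definitions and preliminaries}
\label{sec:def}
Fix $k\geq2$ and $0<\gamma<1$. Let $\mathrm{PDS}(k)$ be the set of positive
definite symmetric $k\times k$ matrices and $\cA=\R^k\times\mathrm{PDS}(k)$. For
$a=(\mu,\Gamma)\in\cA$, put $\Sigma=\Gamma^2$ and let $P_a$ have the density
\[
f_a(x)=\det(\Gamma)^{-1}h(\|\Gamma^{-1}(x-\mu)\|^2).
\]
The following condition, which covers the normal and Student distributions, is
assumed everywhere.
\begin{itemize}
\item[(H)] $h:[0,\infty)\to(0,\infty)$ is infinitely differentiable and $h'<0$.
\end{itemize}
Let $X_1,\ldots,X_n$ be a sample from $P_a$, and let $Y_i$ be the point of
$\delta_n\Z^k$ nearest to $X_i$, where $\delta_n\to0$. The distribution
$Q_n=Q_{n,a}$ of $Y_i$ is given by
\[
Q_n(\{z\})=\delta_n^k\bar f_n(z),
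\qquad
\bar f_n(x)=\int_{[-1/2,1/2]^k}f_a(x+\delta_nu)\,du.
\]
Among the index sets of size $n_\gamma=\lceil n\gamma\rceil$, let $S$ minimize
the determinant of the covariance matrix of $(Y_i)_{i\in S}$. If there are several
minimizers, one is drawn uniformly at random. Let $\wh\mu_n$ and
$\wh\Sigma_n=\wh\Gamma_n^2$ be the mean and covariance matrix (with divisor
$n_\gamma$) of this subsample. For $\theta=(m,G,s)\in\cA\times(0,\infty)$, write
\[
E(\theta)=\{x:\|G^{-1}(x-m)\|\leq s\}.
\]
Let $\wh\rho_n$ be the smallest $s$ such that $E(\wh\mu_n,\wh\Gamma_n,s)$
contains $Y_i$ for at least $n_\gamma$ indices $i$, and put
$\wh\theta_n=(\wh\mu_n,\wh\Gamma_n,\wh\rho_n)$ and $\wh E_n=E(\wh\theta_n)$.

Define $r$ and $\alpha$ by $\int_{\|x\|\leq r}h(\|x\|^2)\,dx=\gamma$ and
$\int_{\|x\|\leq r}x_1^2h(\|x\|^2)\,dx=\gamma\alpha^2$. An MCD functional at a
distribution $P$ is obtained by minimizing the covariance determinant of
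$\phi\,dP/\gamma$ over all $0\leq\phi\leq1$ with $\int\phi\,dP=\gamma$, the radius
being the smallest one that gives the ellipsoid mass at least $\gamma$. At $P_a$
it is unique~\cite{BDJ,CL10} and equals
\[
\theta_0=(\mu,\alpha\Gamma,r/\alpha).
\]
With $u=G^{-1}(x-m)$, let
\[
\Psi(x,\theta)=\big(\ind_{E(\theta)}(x)u,\ \ind_{E(\theta)}(x)(uu'-I),\
\ind_{E(\theta)}(x)-\gamma\big),
\]
and put
\[
\Lambda(\theta)=\int\Psi(x,\theta)\,P_a(dx),\quad
\Lambda_n(\theta)=\int\Psi(x,\theta)\,Q_n(dx),\quad
Z_n=\frac1{\sqrt n}\sum_{i=1}^n\Psi(X_i,\theta_0).
\]
Then $\Lambda(\theta_0)=0$. We use the following facts from~\cite{CL10}
(Theorems~3.1 and~4.1, Proposition~4.1 and Corollary~4.1). The derivative
$\Lambda'(\theta_0)$ is non-singular, and its first component is a non-zero
multiple of $\Gamma^{-1}$ applied to the increment of the location. The
estimators computed from the unrounded $X_i$ satisfy~\eqref{eq:CL}. Finally,
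write $A^\circ=A-k^{-1}\Tr(A)I$. At $a=(0,I)$, the leading terms in the
expansions of the location estimator and of the traceless part of the covariance
estimator are $c_\mu U_n$ and $c_\Sigma W_n$, where $c_\mu,c_\Sigma>0$ and
\begin{equation}
\label{eq:UW}
U_n=\frac1{\sqrt n}\sum_{i=1}^n\ind_{\{\|X_i\|\leq r\}}X_i,
\qquad
W_n=\frac1{\sqrt n}\sum_{i=1}^n\ind_{\{\|X_i\|\leq r\}}(X_iX_i')^\circ.
\end{equation}

For the rounded data, we say that \emph{the expansion holds with centering}
$\theta_n$, a deterministic sequence, if
\begin{equation}
\label{eq:exp}
\sqrt n(\wh\theta_n-\theta_n)=-\Lambda'(\theta_0)^{-1}Z_n+\oP(1).
\end{equation}
It holds \emph{for location}, or \emph{for location and scatter}, if the first
component, or the first two components, of~\eqref{eq:exp} hold. The covariance
matrix of $Z_n$ is non-singular, so \eqref{eq:exp} gives a non-degenerate normal
limit, the same as without rounding.

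We allow $a=a_n$ to vary with $n$ in a compact set, and then $\theta_0$ and
$\Lambda$ refer to $a_n$. A statement holds \emph{for most parameters} if for
each compact $K\subset\cA$ there are measurable sets $K_n\subset K$ such that the
Lebesgue measure of $K\setminus K_n$ tends to zero and the statement holds along
every sequence $a_n\in K_n$.

\section{The coarsest possible grid}
\label{sec:main}
We begin with the lower bound on the resolution. It has no exceptional parameter
values.
\begin{theorem}
\label{th:lower}
Suppose that (H) holds and that $\sqrt n\,\delta_n^k\not\to0$. Let $a_n$ be any
sequence in a compact subset of $\cA$, and let $\theta_n$ be any centering. Then
\begin{itemize}
\item[(i)] the expansion for location and scatter does not hold;
\item[(ii)] $\sqrt n(\wh\theta_n-\theta_n)$ does not converge to a non-degenerate
normal distribution.
\end{itemize}
\end{theorem}
Part (i) shows that the failure is not confined to the radius, which is a sample
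quantile. The idea is as follows. If $\eps\sqrt n$ central observations are moved
far away, the subsample has to make up for them at its boundary. The expansion
requires the new points to be spread isotropically, whereas on a coarse grid they
can be found at one or two grid points.

The next theorem shows that the bound cannot be improved.
\begin{theorem}
\label{th:upper}
Suppose that (H) holds and that $\sqrt n\,\delta_n^k\to0$. Then for most
parameters the expansion holds, with any MCD functional at $Q_n$ as centering.
\end{theorem}
Thus the limiting covariances of~\cite{CL10} can remain valid when the
observations near the boundary are tied in groups of size almost $\sqrt n$. The
centering, however, may then be far from $\theta_0$ on the scale $n^{-1/2}$. There
is a smooth bias of order $\delta_n^2$, as in Sheppard's correction, which does
not affect the location. There is also an oscillating bias, typically of order
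$\delta_n^{(k+1)/2}$, which does.
\begin{theorem}
\label{th:bias}
Suppose that (H) holds.
\begin{itemize}
\item[(i)] The expansion for location holds with centering $\mu$ for most
parameters if and only if $\sqrt n\,\delta_n^{(k+1)/2}\to0$.
\item[(ii)] The expansion holds with centering $\theta_0$ for most parameters if
and only if $\sqrt n\,(\delta_n^{(k+1)/2}+\delta_n^2)\to0$.
\end{itemize}
\end{theorem}

\section{Spherically symmetric densities}
\label{sec:sph}
Without rounding, affine equivariance reduces the elliptical model to $a=(0,I)$.
With rounding this parameter value is not representative, because the squared
norms of all grid points are multiples of $\delta_n^2$.
\begin{theorem}
\label{th:five}
Suppose that (H) holds, $k\geq5$ and $a=(0,I)$. The following are equivalent:
\begin{itemize}
\item[(a)] $\sqrt n\,\delta_n^2\to0$;
\item[(b)] the expansion holds with centering $\theta_0$;
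\item[(c)] the expansion for location and scatter holds with some centering.
\end{itemize}
\end{theorem}
For example, take $k=10$ and $\delta_n=n^{-1/10}$. Then the recentered expansion
holds at most normal distributions, but not at the standard normal distribution.

In the plane the answer depends on an open problem. Let
\[
D_k(R)=\#\{z\in\Z^k:\|z\|\leq R\}-\mathrm{vol}\{x\in\R^k:\|x\|\leq R\},
\]
and let $\kappa^*$ be the infimum of all $\kappa$ with $D_2(R)=O(R^\kappa)$ as
$R\to\infty$. The Gauss circle problem asks for $\kappa^*$, and Hardy's conjecture
is that $\kappa^*=1/2$. It is known that $1/2\leq\kappa^*\leq131/208$
(see~\cite{Kra,Hux}, and~\cite{CGZZ} for recent work on the upper bound).
\begin{theorem}
\label{th:circle}
Suppose that (H) holds, $k=2$ and $a=(0,I)$. Let $p^*=1/(4-2\kappa^*)$.
\begin{itemize}
\item[(i)] If $\delta_n=O(n^{-p})$ for some $p>p^*$, then the expansion holds
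with centering $\theta_0$.
\item[(ii)] For each $0<p<p^*$, there is a sequence $\delta_n\sim n^{-p}$ for
which the expansion with centering $\theta_0$ fails.
\end{itemize}
\end{theorem}
In particular $1/3\leq p^*\leq104/285$. The exponent $p^*$ agrees with the
exponent $1/3$ of Theorem~\ref{th:bias} precisely when Hardy's conjecture is true.

We have not determined the thresholds at $a=(0,I)$ for $k=3,4$, nor the limit
distributions on coarser grids. Also, Theorem~\ref{th:lower} concerns the
estimators jointly and makes no claim about $\wh\mu_n$ alone.

\section{Appendix}
We write $\delta=\delta_n$, and $c,C$ for positive constants. When proving a
limit relation we may pass to a subsequence, and so assume that $a_n$ converges.
Let $\lambda$ be Lebesgue measure, let $\lambda_n$ give mass $\delta^k$ to each
grid point, and let $\wh Q_n$ be the empirical distribution of the $Y_i$. Put
\[
v(x)=\begin{pmatrix}1&x'\\x&xx'\end{pmatrix},
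\qquad
q(x)=(x-\wh\mu_n)'\wh\Sigma_n^{-1}(x-\wh\mu_n).
\]

\subsection{Proofs for Section~\ref{sec:main}}
The first lemma adapts known properties of the MCD to tied observations. Its
exchange inequality is a quantitative form of the concentration step
of~\cite{RVD}, and part (iii) follows the approach of~\cite{CL12}. Call a grid
point $z$ \emph{split} if $Y_i=Y_j=z$ for some $i\in S$ and $j\notin S$.
\begin{lemma}
\label{lem:basic}
For any $\delta_n\to0$ the following hold.
\begin{itemize}
\item[(i)] With probability tending to one, $Y_i\in\wh E_n$ for all $i\in S$, and
there is a grid point $z\in\partial\wh E_n$ such that $Y_j=z$ whenever
$j\notin S$ and $Y_j\in\wh E_n$. In particular, at most one grid point is split.
\item[(ii)] $\wh\theta_n-\theta_0\to0$ in probability.
\item[(iii)] $\Lambda_n(\wh\theta_n)=-n^{-1/2}Z_n+\OP(\delta^k)+\oP(n^{-1/2})$.
\end{itemize}
\end{lemma}
\noindent\textbf{Proof:}
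Since $\|Y_i-X_i\|\leq\sqrt k\,\delta$, the Glivenko--Cantelli theorem for slabs
gives a $c>0$ such that, with probability tending to one, all slabs of width $c$
have $\wh Q_n$-mass below $\gamma/2$. On this event all subsamples of size
$n_\gamma$ have covariance matrix at least $c^2I/8$.

The matrix $M_S=n_\gamma^{-1}\sum_{i\in S}v(Y_i)$ satisfies
$\det M_S=\det\wh\Sigma_n$ and $\Tr(M_S^{-1}v(x))=1+q(x)$. Let $\wt S$ be another
index set of size $n_\gamma$, and let $L$ bound the eigenvalues of $M_S$ and
$M_{\wt S}$. On the segment between these matrices, the second derivative of
$\log\det$ in a direction $A$ is at most $-\|A\|^2/L^2$, in the Frobenius norm.
Since $\det M_{\wt S}\geq\det M_S$, Taylor's formula gives
\begin{equation}
\label{eq:exchange}
\sum_{i\in\wt S}q(Y_i)-\sum_{i\in S}q(Y_i)\geq
\frac1{2n_\gamma L^2}\Big\|\sum_{i\in\wt S}v(Y_i)-\sum_{i\in S}v(Y_i)\Big\|^2.
\end{equation}
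Exchanging a single index shows that $q(Y_i)<q(Y_j)$ if $i\in S$, $j\notin S$ and
$Y_i\neq Y_j$. This proves (i), with $z$ a maximizer of $q$ over the subsample.

For (ii), take a subsequence along which $a_n\to a$ and, almost surely,
$\wh Q_n\to P_a$ weakly and the event above eventually occurs. Comparison with
the $n_\gamma$ points for which $\|\Gamma^{-1}(Y_i-\mu)\|$ is smallest gives
$\limsup\det\wh\Sigma_n\leq\det(\alpha^2\Sigma)$. Hence $\wh\Sigma_n$ is bounded.
Half of the subsample lies within distance $(2\Tr\wh\Sigma_n)^{1/2}$ of
$\wh\mu_n$, so $\wh\mu_n$ is bounded by tightness. As $\gamma<1$, so is
$\wh\rho_n$. By (i), the parts of $\wh Q_n$ that belong to $S$ have a common
compact support. Any weak limit of them has the form $\phi\,dP_a$ with
$0\leq\phi\leq1$, mass $\gamma$ and minimal covariance determinant. Uniqueness of
the functional gives $(\wh\mu_n,\wh\Sigma_n)\to(\mu,\alpha^2\Sigma)$, and then
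$\wh\rho_n\to r/\alpha$ because $f_a>0$.

For (iii), the fourth central moments of the $\wh Q_n(\{z\})$ add up to
$O(\delta^kn^{-2}+n^{-3})$. Thus
$\max_z\wh Q_n(\{z\})\leq C\delta^k+\oP(n^{-1/2})$. By (i) and the definition of
the estimators,
\[
\int\Psi(x,\wh\theta_n)\,\wh Q_n(dx)=\OP(\delta^k)+\oP(n^{-1/2}).
\]
For $\eps_n\to0$, regard $\Psi(Y_1,\theta)-\Psi(X_1,\theta_0)$, with
$\|\theta-\theta_0\|\leq\eps_n$, as functions of $X_1$. They are uniformly
bounded and their second moments tend to zero uniformly. They are built from
indicators of ellipsoids and quadratic polynomials, so their uniform covering
numbers have a polynomial bound that does not depend on $n$. By Theorem~2.1
in~\cite{VW}, the empirical process is uniformly $\oP(1)$ on this class. With (ii)
we get $\sqrt n\int\Psi(x,\wh\theta_n)\,(\wh Q_n-Q_n)(dx)=Z_n+\oP(1)$, and (iii)
follows.
\tqed

\noindent\textbf{Proof of Theorem~\ref{th:lower}:}
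Pass to a subsequence along which $\sqrt n\,\delta^k\geq c$.

(i) Suppose that the expansion for location and scatter holds. Apply the map
$x\mapsto\Gamma^{-1}(x-\mu)$ to the observations and to the grid. Then the $X_i$
have density $h(\|x\|^2)$, and by equivariance the leading terms for $\wh\mu_n$
and $\wh\Sigma_n^\circ$ are given by~\eqref{eq:UW}. There are $O(\sqrt n)$ grid
points of norm at most $2r$, each with probability at least $c/\sqrt n$. By
Chernoff's bound there is a $c_0>0$ such that, with probability tending to one,
each of them occurs at least $c_0\sqrt n$ times in the sample.

We construct a second sample. Independently for each $i$ with $\|X_i\|\leq r/2$,
replace $X_i$ with probability $c_0/\sqrt n$ by a new observation, conditioned to
have norm at least $2r$. Quantities that belong to the second sample carry a
star. The $X_i^*$ are independent with density $(1+g(x)/\sqrt n)h(\|x\|^2)$ for a
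fixed bounded $g$. By contiguity, the expansion also holds for the second sample,
with the same centering.

Let $T$ be the set of replaced indices and $\ell=|T|$. Then $\ell/\sqrt n$
converges in probability to a constant in $(0,c_0)$. Put $w(x)=(x,(xx')^\circ)$.
By spherical symmetry $\sum_{i\in T}w(X_i)=\OP(n^{1/4})$, and hence also
$\sum_{i\in T}w(Y_i)=\oP(\sqrt n)$. Subtracting the two expansions yields
\[
\wh\mu_n^*-\wh\mu_n=\oP(n^{-1/2}),\quad
(\wh\Sigma_n^*-\wh\Sigma_n)^\circ=\oP(n^{-1/2}),\quad
\wh\Sigma_n^*-\wh\Sigma_n=\OP(n^{-1/2}).
\]
This has two consequences. First,
\begin{equation}
\label{eq:balance}
\sum_{i\in S^*}w(Y_i^*)-\sum_{i\in S}w(Y_i)=\oP(\sqrt n).
\end{equation}
Second, let $\beta=\Tr\wh\Sigma_n^*/\Tr\wh\Sigma_n$. Since
$\wh\Sigma_n^\circ=\oP(1)$, we have $\wh\Sigma_n^*-\beta\wh\Sigma_n=\oP(n^{-1/2})$,
so all coefficients of the polynomial $q-\beta q^*$ are $\oP(n^{-1/2})$.

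By consistency, $T\subset S$ and $T\cap S^*=\emptyset$ with probability tending
to one. Put $I_+=S^*\setminus S$ and $I_-=S\setminus(S^*\cup T)$, so that
$|I_+|=|I_-|+\ell$. On $I_+\cup I_-$ we have $Y_i=Y_i^*$, and
$\|Y_i\|=r+\oP(1)$ uniformly, by Lemma~\ref{lem:basic}. Let $J$ be any subset of
$I_+$ of size $\ell$, and put
\[
B_J=\sum_{i\in I_+\setminus J}v(Y_i)-\sum_{i\in I_-}v(Y_i).
\]
Apply \eqref{eq:exchange} in the first sample, replacing $I_-$ by
$I_+\setminus J$, and in the second sample, replacing $I_+\setminus J$ by $I_-$.
All points involved lie in a bounded set, so $L$ is bounded. Adding the first
inequality and $\beta$ times the second gives
\[
\frac cn\|B_J\|^2\leq
\sum_{i\in I_+\setminus J}(q-\beta q^*)(Y_i)-\sum_{i\in I_-}(q-\beta q^*)(Y_i)
\leq\oP(n^{-1/2})\|B_J\|.
\]
Thus $B_J=\oP(\sqrt n)$, uniformly in $J$. The left side of~\eqref{eq:balance}
equals $\sum_{i\in J}w(Y_i)-\sum_{i\in T}w(Y_i)$ plus a fixed linear function of
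$B_J$. Hence $\ell^{-1}\sum_{i\in J}w(Y_i)=\oP(1)$. It follows that the covariance
matrix of $(Y_i)_{i\in J}$ tends to $r^2I/k$, uniformly in $J$. So with
probability tending to one, every such $J$ involves at least $k+1\geq3$ different
grid points.

On the other hand, suppose that $I_+$ involves a grid point that is split in
neither sample. Then $I_+$ contains all copies of this point, of which there are
at least $c_0\sqrt n\geq\ell$, and $J$ can be chosen among them. Otherwise $I_+$
involves only split points, of which there are at most two. In both cases we have
a contradiction.

(ii) Suppose that there is a non-degenerate normal limit. Write
$\theta_n=(m_n,G_n,r_n)$ and $E_n(t)=E(m_n,G_n,r_n+t/\sqrt n)$. By consistency
$\theta_n-\theta_0\to0$. Fix $t\in\R$. Since the limit has full support, the
events $\{E_n(t)\subset\mathrm{int}\,\wh E_n\}$ and $\{\wh E_n\subset E_n(t)\}$
have probabilities bounded away from zero. On the first
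$\wh Q_n(E_n(t))\leq n_\gamma/n$, and on the second the reverse inequality holds.
Chebyshev's inequality therefore gives
\begin{equation}
\label{eq:mass}
Q_n(E_n(t))=\gamma+O(n^{-1/2})\qquad\text{for each fixed }t.
\end{equation}
This step did not use the assumption on the mesh.

Choose $t$ so large that $\partial\wh E_n\subset E_n(t)\setminus E_n(-t)$ with
probability at least $1/2$. By \eqref{eq:mass} and $\sqrt n\,\delta^k\geq c$, this
shell contains a bounded number of grid points. By Lemma~\ref{lem:basic}(i), with
probability at least $1/2-o(1)$ one of them, say $z$, satisfies
$\|\wh\Gamma_n^{-1}(z-\wh\mu_n)\|=\wh\rho_n$. Linearizing this equation at
$\theta_n$, we find that with probability at least $1/2-o(1)$ the vector
$\sqrt n(\wh\theta_n-\theta_n)$ is within distance $o(1)$ of a bounded number of
deterministic hyperplanes. This contradicts the non-degenerate normal limit.
\tqed

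For the positive results we need a substitute for differentiability of
$\Lambda_n$. For $b=(m,G)\in\cA$, let $y_b(x)=G^{-1}(x-m)/r$ and
$E_b=\{x:\|y_b(x)\|\leq1\}$. If $\theta=(m,G,s)$, then $E(\theta)=E_{b(\theta)}$
with $b(\theta)=(m,sG/r)$. In particular $b(\theta_0)=a$. Define
\[
\Delta_n(b,\psi,t)=\int\psi(y_b(x))\ind_{\{\|y_b(x)\|\leq1+t\}}\,
(\lambda_n-\lambda)(dx).
\]
Let $0<\eta_n\to0$. A sequence $b_n$ in a compact subset of $\cA$ is called
\emph{$\eta_n$-regular} if, for every polynomial $\psi$,
\begin{equation}
\label{eq:regular}
\sup_{|t|\leq1/2}
\frac{|\Delta_n(b_n,\psi,t)-\Delta_n(b_n,\psi,0)|}{|t|+\eta_n}\to0.
\end{equation}
Put $M_n(b,a)=\int_{E_b}v\,dQ_{n,a}$ and $M(b,a)=\int_{E_b}v\,dP_a$. The function
$M$ is smooth. By convergence of Riemann sums, $M_n\to M$ and
$\partial_aM_n\to\partial_aM$ uniformly on compact sets.
\begin{lemma}
\label{lem:linear}
Let $b_n$ be $\eta_n$-regular.
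\begin{itemize}
\item[(i)] If $\wt b_n-b_n\to0$, then
$(M_n-M)(\wt b_n,a_n)-(M_n-M)(b_n,a_n)=o(\|\wt b_n-b_n\|+\eta_n)$.
\item[(ii)] Suppose that $b_n=b(\theta_n)$ with $\theta_n-\theta_0\to0$, that
$\eta_n\geq n^{-1/2}$ and that $\delta^k=o(\eta_n)$. Then
\[
\wh\theta_n-\theta_n=-\Lambda'(\theta_0)^{-1}
\big(n^{-1/2}Z_n+\Lambda_n(\theta_n)\big)
+\oP\big(\eta_n+\|\Lambda_n(\theta_n)\|\big).
\]
\end{itemize}
\end{lemma}
\noindent\textbf{Proof:}
Let $\tau_n=\|\wt b_n-b_n\|+\eta_n$. We may assume that $a_n$, $b_n$ and
$(\wt b_n-b_n)/\tau_n$ converge. With $y=y_{b_n}(x)$, use the coordinates
$\omega=y/\|y\|$ and $s=(\|y\|-1)/\tau_n$. In these coordinates $\lambda/\tau_n$
converges vaguely to a constant multiple of $\sigma(d\omega)\,ds$, where $\sigma$
is surface measure. By~\eqref{eq:regular} and the density of the polynomials in
the continuous functions on the sphere, $\lambda_n/\tau_n$ has the same limit.
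The set $E_{b_n}$ becomes $\{s\leq0\}$, and $E_{\wt b_n}$ lies between the sets
$\{s\leq g(\omega)\pm o(1)\}$ for a continuous function $g$. The graphs $s=0$ and
$s=g(\omega)$ are null sets for the limit measure. Moreover $v\bar f_n$ and
$vf_{a_n}$ converge locally uniformly to the same continuous function. So the
increments of $M_n$ and of $M$, divided by $\tau_n$, have the same limit. This
proves (i).

We can write $(\Lambda_n-\Lambda)(\theta)=\mathcal T(\theta)(M_n-M)(b(\theta),a_n)$,
with a linear map $\mathcal T(\theta)$ that depends smoothly on $\theta$. Since
$M_n-M\to0$, part (i) shows that whenever $\wt\theta_n-\theta_n\to0$,
\begin{equation}
\label{eq:linear}
\Lambda_n(\wt\theta_n)-\Lambda_n(\theta_n)
=\Lambda'(\theta_0)(\wt\theta_n-\theta_n)+o(\|\wt\theta_n-\theta_n\|+\eta_n).
\end{equation}
As this holds for every such sequence, it holds uniformly on shrinking
neighborhoods of $\theta_n$. Now insert $\wh\theta_n$, and use
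Lemma~\ref{lem:basic} and the non-singularity of $\Lambda'(\theta_0)$.
\tqed

The next lemma uses Kendall's method~\cite{Ken} and the following standard
bounds. For smooth $\psi$ and $|t|\leq1/2$, the Fourier transform of $\psi$ times
surface measure on $\{\|y\|=1+t\}$ is $O(\|\zeta\|^{-(k-1)/2})$, with a constant
that depends on finitely many derivatives of $\psi$ (\cite{Stein}, Chapter~VIII,
Section~3). Let
\[
F_t(\zeta)=\int_{\|y\|\leq1+t}\psi(y)e^{-2\pi i\zeta'y}\,dy.
\]
Then, using the divergence theorem repeatedly for the second bound,
\begin{equation}
\label{eq:decay}
|\partial_tF_t(\zeta)|\leq C\|\zeta\|^{-(k-1)/2},
\qquad
|F_t(\zeta)|\leq C\|\zeta\|^{-(k+1)/2}.
\end{equation}
If $\psi$ vanishes on the unit sphere, the first boundary term drops out and
$|F_0(\zeta)|\leq C\|\zeta\|^{-(k+3)/2}$.
\begin{lemma}
\label{lem:most}
Let $\cG\subset\mathrm{PDS}(k)$ be compact, $G\in\cG$, and $b=(m,G)$ with $m$
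uniform on $[0,\delta)^k$.
\begin{itemize}
\item[(i)] For smooth $\psi$ and $|t|\leq1/2$,
\[
\mathbb E\,\Delta_n(b,\psi,0)^2\leq C\delta^{k+1},
\qquad
\mathbb E\big(\Delta_n(b,\psi,t)-\Delta_n(b,\psi,0)\big)^2\leq C\delta^k|t|.
\]
\item[(ii)] If $\delta^k=o(\eta_n)$, there are Borel sets
$R_n\subset\R^k\times\cG$, periodic in $m$ with respect to $\delta\Z^k$, such that
$\mathbb P(b\notin R_n)\to0$ uniformly in $G$ and every bounded sequence
$b_n\in R_n$ is $\eta_n$-regular.
\end{itemize}
\end{lemma}
\noindent\textbf{Proof:}
As a function of $m$, $\Delta_n(b,\psi,t)$ is periodic with mean zero. Its other
Fourier coefficients are
\begin{equation}
\label{eq:coeff}
\det(rG)\,F_t(rG\xi/\delta),\qquad\xi\in\Z^k\setminus\{0\}.
\end{equation}
Parseval's identity and \eqref{eq:decay} give the first bound. There are
$O(j^{k-1})$ vectors $\xi$ with $\|\xi\|_\infty=j$, so the second expectation is
at most
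\[
C\delta^{k-1}\sum_{j\geq1}\min(\delta/j,|t|)^2\leq2C\delta^k|t|.
\]

For (ii), fix $0<\eps<1$ and a polynomial $\psi$ that is non-negative on
$\{\|y\|\leq3/2\}$. Let $t_j=(1+\eps)^{-j}/2$, for $j$ from zero up to the first
index with $t_j\leq\eps\eta_n$. By (i), the probability that
$|\Delta_n(b,\psi,t)-\Delta_n(b,\psi,0)|>\eps|t|$ at one of the points
$t=\pm t_j$ is at most
\[
C\eps^{-2}\delta^k\sum_jt_j^{-1}\leq C\eps^{-4}\delta^k/\eta_n\to0.
\]
The integrals with respect to $\lambda_n$ and $\lambda$ in $\Delta_n$ are both
non-decreasing in $t$. Between neighbors among the points $0,\pm t_j$, the second
one changes by at most $C\eps(|t|+\eta_n)$. So outside the exceptional event the
supremum in~\eqref{eq:regular} is at most $C\eps$. Countably many such $\psi$ span
all polynomials, and a diagonal argument over $\psi$ and $\eps$ gives the sets
$R_n$.
\tqed

\noindent\textbf{Proof of Theorem~\ref{th:upper}:}
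Let $\eta_n=n^{-1/2}$, let $K\subset\cA$ be compact, and take $R_n$ from
Lemma~\ref{lem:most}, so that $K\setminus R_n$ has measure tending to zero. We
fix a regular ellipsoid and solve the estimating equations for the parameter $a$.
Then we show that most parameters are reached in this way, up to $o(\eta_n)$.

Let $d=k(k+3)/2$ be the dimension of $\cA$, and define
\[
H_n(b,a)=\int_{E_b}\big(y_b,\,(y_by_b')^\circ,\,1\big)\,dQ_{n,a}-(0,0,\gamma)
\in\R^d.
\]
Define $H$ in the same way with $P_a$. Parametrize $\theta=(m,sG,r/s)$ by
$b=(m,G)$ and $s>0$. Then $\Lambda_{n,1}$, $\Lambda_{n,2}^\circ$ and
$\Lambda_{n,3}$ are the components of $H_n(b,a)$, multiplied by $r/s$, $r^2/s^2$
and $1$. The remaining coordinate of $\Lambda_n$ is
\begin{equation}
\label{eq:trace}
\Tr\Lambda_{n,2}(\theta)=\int_{E_b}\big(r^2\|y_b\|^2/s^2-k\big)\,dQ_{n,a}.
\end{equation}
The same relations hold for $\Lambda$ and $H$. Since $H(a,a)=0$, the derivative
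$\Lambda'(\theta_0)$ is block triangular in these coordinates. Hence
$J(a)=\partial_bH(a,a)$ is non-singular. Differentiating $H(a,a)=0$ gives
$\partial_aH(a,a)=-J(a)$.

We have $H_n\to H$ and $\partial_aH_n\to\partial_aH$ uniformly on compact sets. By
the inverse function theorem, for large $n$ and all $b\in K$ there is a $u_n(b)$
with
\[
H_n(b,b+u_n(b))=0,\qquad\sup_{b\in K}\|u_n(b)\|\to0.
\]
The function $u_n$ need not be continuous, but we claim that
\begin{equation}
\label{eq:coarse}
\eps_n:=\sup_{b\in K\cap R_n}\ \sup_{\wt b\in K}
\frac{\|u_n(\wt b)-u_n(b)\|}{\|\wt b-b\|+\eta_n}\to0.
\end{equation}
It suffices to consider sequences $b=b_n\in K\cap R_n$ and $\wt b=\wt b_n$ with
$\wt b-b\to0$. Put $a=b+u_n(b)$ and $\wt a=\wt b+u_n(\wt b)$. By
Lemma~\ref{lem:linear}(i), used as in the derivation of~\eqref{eq:linear},
\[
\begin{split}
0&=\big(H_n(\wt b,\wt a)-H_n(\wt b,a)\big)+\big(H_n(\wt b,a)-H_n(b,a)\big)\\
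&=-J(b)(\wt a-a)+o(\|\wt a-a\|)+J(b)(\wt b-b)+o(\|\wt b-b\|+\eta_n).
\end{split}
\]
Since $J(b)^{-1}$ is bounded on $K$, this proves~\eqref{eq:coarse}.

Choose a maximal $\eta_n$-separated subset of $K\cap R_n$. On this subset $u_n$ is
Lipschitz with constant $2\eps_n$. Extend each coordinate to $\R^d$ without
increasing its Lipschitz constant or its supremum norm, and call the result
$\wt u_n$. By~\eqref{eq:coarse}, $\wt u_n-u_n=o(\eta_n)$ uniformly on
$K\cap R_n$. The map $\Phi_n(b)=b+\wt u_n(b)$ is injective and its inverse has
Lipschitz constant $1+o(1)$. So the measure of $\Phi_n(K\cap R_n)$ is at least
that of $K$ minus $o(1)$. This set lies in an $o(1)$-neighborhood of $K$, whose
measure tends to that of $K$. Therefore $K_n=K\cap\Phi_n(K\cap R_n)$ leaves out a
subset of $K$ whose measure tends to zero.

Let $a_n\in K_n$, say $a_n=\Phi_n(b_n)$ with $b_n\in K\cap R_n$. Then $b_n$ is
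$\eta_n$-regular, $b_n-a_n\to0$, and $H_n(b_n,a_n)=o(\eta_n)$ because
$\partial_aH_n$ is bounded. Choose $s_n$ so that \eqref{eq:trace} vanishes. Then
$s_n\to\alpha$, and the corresponding $\theta_n$ satisfies
$\theta_n-\theta_0\to0$ and $\Lambda_n(\theta_n)=o(\eta_n)$.
Lemma~\ref{lem:linear}(ii) gives the expansion with this centering.

Finally, let $\wt\theta_n$ be an MCD functional at $Q_n$, with trimming function
$\phi$. By Theorem~3.2 in~\cite{CL12}, $\phi$ is one at the grid points in the
interior of $E(\wt\theta_n)$ and zero at those outside $E(\wt\theta_n)$. On the
boundary it is identically zero, identically one, or there is only one grid point.
The first case is excluded by minimality of the radius. Hence
$\Lambda_n(\wt\theta_n)=O(\delta^k)$. The argument for Lemma~\ref{lem:basic}(ii),
applied to $Q_n$, gives $\wt\theta_n-\theta_0\to0$. Now \eqref{eq:linear} shows
that $\wt\theta_n-\theta_n=o(n^{-1/2})$.
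\tqed

\noindent\textbf{Proof of Theorem~\ref{th:bias}:}
Let $\bar\Lambda_n(\theta)=\int\Psi(x,\theta)\bar f_n(x)\,dx$. With $\nabla^2$ the
Laplacian,
\[
\bar f_n=f_a+\frac{\delta^2}{24}\nabla^2f_a+O(\delta^4),
\]
locally uniformly and with all derivatives. By the inverse function theorem,
$\bar\Lambda_n$ has a unique zero $\bar\theta_n$ near $\theta_0$, and
$\|\bar\theta_n-\theta_0\|$ is of the same order as
$\|\bar\Lambda_n(\theta_0)\|=O(\delta^2)$. Put $q_a(x)=\|\Gamma^{-1}(x-\mu)\|^2$.
The function $(r^2-q_a)\ind_{E_a}$ is a constant plus a linear combination of the
components of $\Psi(\cdot,\theta_0)$, and
\[
\int_{E_a}(r^2-q_a)\nabla^2f_a\,dx
=\det(\Gamma)^{-1}\int_{E_a}h'(q_a)\|\nabla q_a\|^2\,dx<0.
\]
It follows that, uniformly for $a$ in a compact set,
\begin{equation}
\label{eq:sheppard}
c\delta^2\leq\|\bar\theta_n-\theta_0\|\leq C\delta^2.
\end{equation}
Since $\bar f_n$ is symmetric about $\mu$, the location component of
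$\bar\theta_n$ is $\mu$. The other components do not depend on $\mu$. Hence
$\bar b=b(\bar\theta_n)=(\mu,\bar G)$, where $\bar G=\Gamma+O(\delta^2)$ does not
depend on $\mu$.

Let $\eta_n=\max(n^{-1/2},\delta^{(k+1)/2})$. As $k\geq2$, we have
$\delta^k=o(\eta_n)$. By Lemmas~\ref{lem:most}(ii) and~\ref{lem:linear}(ii), for
most parameters
\begin{equation}
\label{eq:withbias}
\wh\theta_n-\bar\theta_n=-\Lambda'(\theta_0)^{-1}
\big(n^{-1/2}Z_n+B_n(a)\big)+\oP(\eta_n+\|B_n(a)\|),
\end{equation}
where $B_n(a)=\Lambda_n(\bar\theta_n)$. If $\bar\rho$ is the last component of
$\bar\theta_n$, then
\[
B_n(a)=\Delta_n(\bar b,\psi_n,0),
\qquad
\psi_n(y)=(\bar\rho y,\ \bar\rho^2yy'-I,\ 1)\,\bar f_n(\mu+r\bar Gy).
\]
The function $\psi_n$ does not depend on $\mu$, and its derivatives are bounded
uniformly in $n$. By Lemma~\ref{lem:most}(i), $B_n/\delta^{(k+1)/2}$ is bounded in
$L^2(K)$ for each compact $K$. So if $\sqrt n\,\delta^{(k+1)/2}\to0$, then
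$B_n=o(n^{-1/2})$ for most parameters, and the expansion holds with centering
$\bar\theta_n$. This proves sufficiency in (i). Together with~\eqref{eq:sheppard}
it also proves (ii), once we have necessity in (i).

Suppose then that the expansion for location holds with centering $\mu$ for most
parameters, while $\sqrt n\,\delta^{(k+1)/2}\geq c$ along a subsequence. Take
$K=[0,1]^k\times\cG$, with $\cG$ a closed ball in $\mathrm{PDS}(k)$. Comparison
with the first component of~\eqref{eq:withbias} shows that
$B_{n,1}=o(\eta_n+\|B_n\|)$ for most parameters. So along the subsequence
$B_{n,1}/\delta^{(k+1)/2}$ tends to zero in measure on $K$. Being bounded in
$L^2(K)$, it tends to zero in $L^1(K)$.

We contradict this with a single Fourier coefficient. The first component of
$\psi_n$ converges, with all derivatives, to a positive multiple of
$h(r^2\|y\|^2)y$, which differs from $h(r^2)y$ by a function that vanishes on the
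unit sphere. In terms of the Bessel function $J_{k/2+1}$, the Fourier transform of
$y\ind_{\{\|y\|\leq1\}}$ has norm
\[
\|\zeta\|^{-k/2}|J_{k/2+1}(2\pi\|\zeta\|)|
=\pi^{-1}\|\zeta\|^{-(k+1)/2}
\Big(\big|\cos\big(2\pi\|\zeta\|-(k+3)\pi/4\big)\big|+o(1)\Big).
\]
The mean of $\|B_{n,1}\|$ over a period in $\mu$ is at least the norm of the
coefficient~\eqref{eq:coeff} at the first unit vector $\xi=e_1$. Hence
\[
\delta^{-(k+1)/2}\int_K\|B_{n,1}(a)\|\,da\geq
c\int_{\cG}\cos^2\big(2\pi r\|\Gamma e_1\|/\delta-(k+3)\pi/4\big)\,d\Gamma-o(1).
\]
Under Lebesgue measure on $\cG$, the variable $\|\Gamma e_1\|$ has a density. By
the Riemann--Lebesgue lemma the right side has a positive limit, a contradiction.
\tqed

\subsection{Proofs for Section~\ref{sec:sph}}
From now on $a=(0,I)$, so that $Q_n$ is invariant under the group of signed
permutations of the coordinates. For a non-constant homogeneous harmonic
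polynomial $\chi$ and an integer $m\geq1$, let
\[
w_\chi(m)=\sum_{z\in\Z^k,\ \|z\|^2=m}\chi(z/\|z\|).
\]
For $k\geq5$ we use three classical facts. First, $D_k(R)=O(R^{k-2})$
\cite{Kra}. Second, the number of $z\in\Z^k$ with $\|z\|^2=m$ lies between
$cm^{k/2-1}$ and $Cm^{k/2-1}$ \cite{Gro}. Third, the directions of these points
are asymptotically uniformly distributed, so that $w_\chi(m)=o(m^{k/2-1})$
\cite{Pom}.

For $k=2$ we use that $|w_\chi|$ is small on average, an idea of K\'atai and
K\"ornyei~\cite{KK} and Erd\H os and Hall~\cite{EH}. It suffices to consider
$\chi(y)=(y_1\pm iy_2)^j$. Then $w_\chi=0$ unless $4$ divides $j$, in which case
$g=|w_\chi|/4$ is multiplicative and bounded by the divisor function. For such
$g$, Shiu's theorem~\cite{Shiu} states that
\[
\sum_{x-L<m\leq x}g(m)\leq\frac{CL}{\log x}
\exp\Big(\sum_{p\leq x,\ p\text{ prime}}\frac{g(p)}p\Big),
\qquad x^{1/5}<L\leq x.
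\]
We have $g(p)=0$ for $p\equiv3\pmod4$, and $g(p)=2|\cos j\varphi_p|$ for
$p\equiv1\pmod4$, where $\varphi_p$ is the argument of a Gaussian prime of norm
$p$. By Hecke's theorem~\cite{Hec} these arguments are asymptotically uniformly
distributed, so the sum over primes is $(2/\pi+o(1))\log\log x$. Since $2/\pi<1$,
\begin{equation}
\label{eq:shiu}
\sum_{x-L<m\leq x}|w_\chi(m)|=o(L),\qquad\text{uniformly for }x^{1/5}<L\leq x.
\end{equation}

\begin{lemma}
\label{lem:sphere}
Suppose that $k\geq5$ and $\kappa=k-2$, or that $k=2$, $1/2\leq\kappa<2$ and
$D_2(R)=O(R^\kappa)$. If $\sqrt n\,\delta^{k-\kappa}\to0$, then the expansion
holds with centering $\theta_0$.
\end{lemma}
\noindent\textbf{Proof:}
Let $\eta_n=n^{-1/2}$. For smooth $g$ and $s\leq2r$, partial summation gives
\begin{equation}
\label{eq:radial}
\int_{\|x\|\leq s}g(\|x\|)\,(\lambda_n-\lambda)(dx)
=\delta^kg(s)D_k(s/\delta)-\delta^k\int_0^sg'(u)D_k(u/\delta)\,du=o(\eta_n),
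\end{equation}
uniformly in $s$. By symmetry, $\Lambda_{n,1}(\theta_0)$ and
$\Lambda_{n,2}^\circ(\theta_0)$ vanish. The other two coordinates of
$\Lambda_n(\theta_0)$ are integrals of radial functions. Since
$\bar f_n=f_a+O(\delta^2)$ and $k-\kappa\leq2$, it follows from~\eqref{eq:radial}
that $\Lambda_n(\theta_0)=o(\eta_n)$. By Lemma~\ref{lem:linear}(ii) it remains to
show that $b=(0,I)$ is $\eta_n$-regular.

Every polynomial is a linear combination of terms $\|y\|^{2l}\chi(y)$ with $\chi$
homogeneous and harmonic. For constant $\chi$, \eqref{eq:regular} follows
from~\eqref{eq:radial}. Otherwise the integral with respect to $\lambda$ vanishes,
and the numerator in~\eqref{eq:regular} is at most
\[
C\delta^k\sum_{x-L<m\leq x}|w_\chi(m)|,
\]
with $x$ of order $\delta^{-2}$ and $L\leq x$ of order $\delta^{-2}(|t|+\eta_n)$.
For $k\geq5$ we have $L\to\infty$ and $w_\chi(m)=o(\delta^{2-k})$ throughout this
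range. For $k=2$ we have $L\geq c\delta^{-\kappa}\geq cx^{1/4}$, so
\eqref{eq:shiu} applies. In both cases the bound is $o(|t|+\eta_n)$, uniformly
in~$t$.
\tqed

\noindent\textbf{Proof of Theorem~\ref{th:five}:}
Lemma~\ref{lem:sphere} shows that (a) implies (b), and clearly (b) implies (c).
Suppose that (c) holds, with centering $(m_n,\Sigma_n)$ for
$(\wh\mu_n,\wh\Sigma_n)$, and that $\sqrt n\,\delta^2\geq c$ along a subsequence.
By Theorem~\ref{th:lower}, $\sqrt n\,\delta^k\to0$. The distribution of the
estimators and their limit distribution are invariant under signed permutations.
So each element of this group changes the centering by $o(n^{-1/2})$. Averaging
over the group, we may take $m_n=0$ and $\Sigma_n^\circ=0$. With
$\beta=k^{-1}\Tr\wh\Sigma_n$, the expansion then gives
\begin{equation}
\label{eq:q}
\beta q(x)=\|x\|^2-n^{-1/2}\big(2c_\mu U_n'x+O(\|W_n\|)+\oP(1)\big),
\qquad\text{uniformly for }\|x\|\leq2r.
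\end{equation}

A sphere around the origin that contains grid points, and has radius in
$[r/2,2r]$, has $Q_n$-mass at least $c\delta^2\geq4c_1/\sqrt n$ for some $c_1>0$.
So near $\gamma$ the values of $s\mapsto Q_n(\|x\|\leq s)$ are at least
$4c_1/\sqrt n$ apart. Choose $|\nu_n|\leq2c_1$ such that $\gamma-\nu_n/\sqrt n$
has distance at least $2c_1/\sqrt n$ to all of them. Let $V_n$ be the last
component of $Z_n$. For small fixed $\eps>0$, consider the event
\[
\|U_n-\eps e_1\|\leq\eps^2,\qquad\|W_n\|\leq\eps^2,\qquad|V_n-\nu_n|\leq c_1.
\]
Its probability is bounded away from zero, because $(U_n,W_n,V_n)$ has a
non-degenerate normal limit. We argue on this event, and may assume that all terms
$\oP(1)$ are at most $\eps^2$. The constants below do not depend on $\eps$.

Different values of $\|z\|^2$ on the grid differ by at least
$\delta^2\geq c/\sqrt n$. So for small $\eps$, \eqref{eq:q} shows that the grid
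points in $\wh E_n$ are all those of norm less than some $s$ close to $r$,
together with a set $A$ of points of norm $s$. Let $B$ consist of the other grid
points of norm $s$. The last component of Lemma~\ref{lem:basic}(iii) gives
$Q_n(\wh E_n)=\gamma-V_n/\sqrt n+\oP(n^{-1/2})$. By the choice of $\nu_n$,
\begin{equation}
\label{eq:AB}
Q_n(A)\geq\frac{c_1}{2\sqrt n},\qquad Q_n(B)\geq\frac{c_1}{2\sqrt n}.
\end{equation}
Complete spheres have first moment zero, and $\|\wh\mu_n\|\leq C\eps/\sqrt n$.
Hence the first component of Lemma~\ref{lem:basic}(iii) gives
\begin{equation}
\label{eq:small}
\int_Ax_1\,dQ_n=\int_{\wh E_n}x_1\,dQ_n\leq\frac{C\eps}{\sqrt n}.
\end{equation}

On the other hand, $A$ is almost a spherical cap. Let $t$ be the minimum of $x_1$
on $A$. Since $q$ is smaller on $A$ than on $B$, \eqref{eq:q} gives
$x_1\leq t+C\eps$ on $B$. Put $t_0=s/(4k^{3/2})$, and take $\eps$ so small that
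$C\eps\leq t_0/2$. If $t\geq t_0$, then $\int_Ax_1\,dQ_n\geq t_0Q_n(A)$. If
$t\leq-t_0$, then
\[
\int_Ax_1\,dQ_n=-\int_Bx_1\,dQ_n\geq t_0Q_n(B)/2.
\]
If $|t|<t_0$, then $A$ contains all grid points of norm $s$ with
$x_1\geq s/\sqrt k$. By symmetry these carry at least a fraction $1/(2k)$ of the
mass of the sphere, so that
\[
\int_Ax_1\,dQ_n\geq\Big(\frac s{2k^{3/2}}-t_0\Big)Q_n(A\cup B)=t_0Q_n(A\cup B).
\]
In each case \eqref{eq:AB} gives $\int_Ax_1\,dQ_n\geq c/\sqrt n$. For small $\eps$
this contradicts~\eqref{eq:small}.
\tqed

\noindent\textbf{Proof of Theorem~\ref{th:circle}:}
If $p>p^*$, there is a $\kappa>\kappa^*$ with $p(2-\kappa)>1/2$, and (i) follows
from Lemma~\ref{lem:sphere}.

For (ii), the function $(h(\|x\|^2)-h(r^2))\ind_{\{\|x\|\leq r\}}$ is continuous,
and by the remark after~\eqref{eq:decay} its Fourier transform is
$O(\|\zeta\|^{-5/2})$. By Poisson summation, its integral with respect to
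$\lambda_n-\lambda$ is $O(\delta^{5/2})$. Since $\bar f_n=f_a+O(\delta^2)$, we get
\[
Q_n(E(\theta_0))-\gamma=h(r^2)\,\delta^2D_2(r/\delta)+O(\delta^2).
\]
If $0<p<p^*$, choose $0<\kappa<\kappa^*$ with $p(2-\kappa)<1/2$. There are radii
$s_j\to\infty$ with $|D_2(s_j)|\geq s_j^\kappa$, and we may assume that the
integers $n_j=\lceil(s_j/r)^{1/p}\rceil$ are different. Put $\delta_{n_j}=r/s_j$,
and $\delta_n=n^{-p}$ for all other $n$. Then $\delta_n\sim n^{-p}$, and along
$n=n_j$,
\[
\sqrt n\,|Q_n(E(\theta_0))-\gamma|\geq cn^{1/2-p(2-\kappa)}\to\infty.
\]
This violates~\eqref{eq:mass} with $\theta_n=\theta_0$ and $t=0$. Hence the
expansion with centering $\theta_0$ fails.
\tqed

\end{document}
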